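\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ev}{\operatorname{ev}}

\begin{document}
\title{Trapping Sets and the Hardness of Decoding\\ Locally Testable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Redundant rows are added to parity-check matrices to remove $(a,b)$ trapping sets with small $b/a$, in the hope that efficient decoding will then have no error floor. We examine this hope in a very favorable case: the code is asymptotically good, the matrix has bounded row and column weights, and every coset leader of weight $a$ violates at least $Ka$ checks. Such a code is locally testable. We give a deterministic polynomial-time reduction from correcting $t$ errors in an arbitrary binary linear code of distance $d\ge110t$ to correcting a fraction $O((t/d)^\gamma)$ of errors in a code of this kind, where $\gamma>0$ is absolute. The reduction works for every $K$ and every rate below one, with suitable constant bounds on the weights and the relative distance. Consequently, unless $\mathrm{NP}=\mathrm{RP}$, no decoder that takes the matrix as input and runs in worst-case polynomial time corrects a positive fraction of errors on all these codes, or has a positive error exponent on all of them over the binary symmetric channel. Under the randomized exponential time hypothesis, no such decoder attains radius $n^{1-o(1)}$ or frame error rate $2^{-n^{1-o(1)}}$. Radius $n^\alpha$ and, at small noise, frame error rate $2^{-n^\alpha}$ are attainable for some $\alpha>0$.
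\end{abstract}

\textbf{Index Terms} Bounded Distance Decoding, Error Floors, LDPC Codes, Locally Testable Codes, NP-Hardness, Trapping Redundancy, Trapping Sets.

\section{Introduction}

The error floors of low-density parity-check (LDPC) codes are commonly attributed to trapping sets, which are sets of erroneous positions that violate few checks~\cite{MP,Ri}. These sets depend on the parity-check matrix, and they can be removed by adding redundant rows. Following the work of Schwartz and Vardy on stopping sets~\cite{SV}, L\"andner, Hehn, Milenkovic, and Huber~\cite{LHMH} defined the trapping redundancy as the number of rows needed for this purpose, and studied upper bounds on it. Tsunoda and Fujiwara~\cite{TF} proved tighter bounds. This line of work measures the cost of removing trapping sets. It leaves open whether a code can be decoded efficiently once they are gone.

The strongest form of this question concerns sparse matrices in which the syndrome weight of every word is at least proportional to its distance from the code. Such matrices define locally testable codes~\cite{GS}. Their rows are necessarily redundant~\cite{BGKSV}, and asymptotically good examples exist~\cite{DELLM,PK}. There is evidence that the condition helps decoding. Delfosse, Londe, and Beverland~\cite{DLB} used it to correct $n^\alpha$ errors in polynomial time. Its restriction to small errors gives decoders for weak random noise that run in linear time on average~\cite{ULD}.

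On the negative side, maximum-likelihood decoding is NP-hard~\cite{BMT}, also for asymptotically good LDPC codes~\cite{XH}. Kudria and Luo~\cite{KL} recently proved, under randomized reductions, Vardy's conjecture~\cite{Va} that decoding general linear codes remains NP-hard below half the minimum distance. Finding smallest trapping sets is hard as well~\cite{MM}. We know of no earlier hardness result for bounded distance decoding of locally testable codes.

We prove three results. The first and main one is that bounded distance decoding of \emph{any} binary linear code reduces to bounded distance decoding of an asymptotically good, locally testable LDPC code. The parameters of the new code stay fixed while the fraction of errors tends to zero. The second is a consequence: unless $\mathrm{NP}=\mathrm{RP}$, no worst-case polynomial-time decoder for this class corrects a positive fraction of errors or has a positive error exponent. This includes decoders that generate further redundant rows in polynomial time, before or during decoding. The third is a complementary upper bound: at small noise, a stretched-exponential error rate is always attainable in polynomial time.

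Section~\ref{sec:def} fixes the terminology, and Section~\ref{sec:red} presents the reduction. Section~\ref{sec:comp} derives the limits on efficient decoders and compares them with what can be achieved. Section~\ref{sec:concl} concludes.

\section{Definitions, Background, and Terminology}\label{sec:def}

\subsection{Trapping Sets and Redundant Parity-Check Matrices}

Codes are binary and linear, and $|x|$ is the Hamming weight of $x$. A parity-check matrix $H$ of an $[n,k,d]$ code $\C$ may contain dependent or repeated rows. Zero rows are always deleted.

\begin{definition}
An \emph{$(a,b)$ trapping set} of $H$ is the support of a word $x$ with $|x|=a$ and $|Hx|=b>0$. It is \emph{reduced} if $x$ has minimum weight in $x+\C$.
\end{definition}

Every trapping set with $a\le d/2$ is reduced. For larger $a$ the restriction to reduced sets is needed, since changing one position of a codeword gives a large trapping set whose parameter $b$ is a column weight.

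\begin{definition}
For an integer $K\ge1$, the class $\mathcal F(w,K,R,\delta)$ consists of all parity-check matrices with row and column weights at most $w$, with $k\ge Rn$ and $d\ge\delta n$, and without reduced $(a,b)$ trapping sets with $b<Ka$.
\end{definition}

The last condition says that
\begin{equation}\label{eq:ltc}
|Hx|\ge K\dist(x,\C)\qquad\text{for all }x\in\F_2^n .
\end{equation}
Thus a random row of $H$ is a local test for $\C$. In the notation of~\cite{LHMH}, this one sparse matrix shows that the trapping redundancy satisfies $T_{a,Ka}(\C)\le wn$ for all $a\le d/2$.

An \emph{efficient decoder} is a randomized algorithm that receives $H$ and a received word, and runs in worst-case polynomial time. It \emph{corrects $t$ errors} if it returns $c$ with probability at least $2/3$ on each word within distance $t$ of a codeword $c$. Its frame error rate on the binary symmetric channel $\mathrm{BSC}(p)$ is averaged over a uniformly chosen codeword.

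\subsection{Constraint Systems and Expanders}

The reduction passes through codes over large alphabets.

\begin{definition}
A \emph{system} is a multigraph without isolated nodes, loops allowed, with the following data. Each node $v$ has a symbol space, which is a finite-dimensional vector space over $\F_2$. Each edge $uv$ has a condition $\rho(x_u)=\rho'(x_v)$, where $\rho,\rho'$ are linear maps into a common space. The \emph{width} is the largest dimension of a symbol space.
\end{definition}

A word $x$ assigns a symbol $x_v$ to each node. We write $\viol(x)$ for the fraction of edges whose conditions it violates, and call $x$ a codeword if $\viol(x)=0$. Nodes have weights proportional to their degrees and summing to one. The total weight of the nodes with $x_v\ne0$ is denoted by $\|x\|$. Hence
\begin{equation}\label{eq:lip}
\viol(x)\le\viol(x')+2\|x-x'\| .
\end{equation}
A system is \emph{sound} if every word $x$ satisfies $\|x-c\|=O(\viol(x))$ for some codeword $c$. Here and in Sections~\ref{sec:lift}--\ref{sec:bin}, all implied constants are absolute.

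We use explicit expanders; see, e.g., \cite{Di}. There are absolute constants $D_0$ and $D\ge4$ such that the following graphs can be built in polynomial time on any finite set $V$.
\begin{itemize}
\item[(E1)] A $D_0$-regular multigraph in which at least $|U|$ edges leave each set $U$ with $|U|\le|V|/2$.
\item[(E2)] A multigraph whose symmetric adjacency matrix has row sums $D$ and positive diagonal, and whose neighborhoods satisfy $|N(U)|\ge4|U|$ for $|U|\le|V|/10$.
\end{itemize}
The second is obtained from the first by adding loops and taking a power.

\section{A Reduction from Arbitrary Linear Codes}\label{sec:red}

\subsection{Statement of the Reduction}

\begin{theorem}\label{thm:red}
There is an absolute constant $\gamma>0$ such that, for every integer $K\ge1$ and every $R<1$, there exist positive constants $w,\delta,A$ and a deterministic polynomial-time algorithm with the following behavior.

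The input is a generator matrix of a code $\C_0$ of length $n_0$, a word $y_0$, and positive integers $t,d_0$ with $110t\le d_0\le n_0$. The output is a matrix $H$ with $n\ge n_0$ columns and a word $y\in\F_2^n$. Suppose that $\C_0$ has minimum distance at least $d_0$ and that $|y_0-c_0|\le t$ for some $c_0\in\C_0$. Then $H\in\mathcal F(w,K,R,\delta)$, and there is a codeword $c\in\ker H$ with
\[
|y-c|\le A\,(t/d_0)^\gamma\,n
\]
from which $c_0$ can be computed in polynomial time.
\end{theorem}

A code is usually made locally testable by appending a proof of membership to each codeword. This does not directly give a reduction between decoding problems, because the proof belonging to $c_0$ would have to be approximated from $y_0$ alone. We instead use symbols that vanish on the error whenever it misses a prescribed set of positions. Pairwise checks between these symbols control every word outside a small, unknown set of nodes. Layers of decreasing weight then control that set as well.

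Throughout the proof, $e=y_0-c_0$. This word is used only in the analysis.

\subsection{Cubic Polynomials on a Coset}\label{sec:lift}

Let $q$ be the least power of two with $q\ge n_0$. Pad all words with zeros and index the positions by $\F_q$. Fix $T\subseteq\F_q$ of size $\lceil10q/d_0\rceil$, and let $\mu$ be the uniform probability measure on $V=\F_q^2$. Using a graph of type (E2) on $V$, define for $v=(v_1,v_2)$
\[
S_v^0=\{v_1+v_2\tau:\tau\in T\},\qquad
S_v^{j+1}=\bigcup_{u\in N(v)}S_u^j\supseteq S_v^j .
\]
For random $v$, the points $v_1+v_2\tau$ are uniform and pairwise independent. By Chebyshev's inequality, each nonzero $c'\in\C_0$ therefore satisfies
\begin{equation}\label{eq:hit}
\mu\{v:c'\text{ vanishes on }S_v^j\}\le\frac{q}{|T|d_0}\le\frac1{10}.
\end{equation}
Let $E_j$ be the set of $v$ for which $e$ does not vanish on $S_v^j$. Then $\mu(E_0)\le|T|t/q\le11t/d_0$ and $E_{j+1}=N(E_j)$. Let $J\ge0$ be the largest integer with $110D^Jt\le d_0$, and put $\gamma=1/\log_2D$. We obtain
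\begin{equation}\label{eq:E}
\mu(E_j)\le\frac{D^{j-J}}{10}\quad(0\le j\le J),\qquad
2^{-J}=O\big((t/d_0)^\gamma\big).
\end{equation}

Let $P_i$ be the space of functions $y_0+\C_0\to\F_2$ given by polynomials of degree at most $i$ in the coordinates $z_1,\dots,z_q$. A product of spaces of functions means the span of the products of their elements. Fix a level $j\le J$. Let $Z_v$ be the span of the coordinates indexed by $S_v^j$, and set
\[
I_v=Z_vP_2,\qquad I_{uv}=Z_uZ_vP_1\subseteq I_u\cap I_v,\qquad
\mathcal X=\{X\in P_3^*:X(1)=0\},
\]
where the star denotes the dual space. These spaces have polynomial dimension and can be computed by linear algebra. We write $I_v^j$ when the level needs to be shown.

The next lemma adapts the argument of Raz and Safra~\cite{RS} that consistency is nearly transitive, which Ben-Sasson and Sudan~\cite{BS} applied to tensor codes.

\begin{lemma}\label{lem:agree}
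Let $0\le j\le J$.
\begin{itemize}
\item[(a)] A nonzero $X\in\mathcal X$ vanishes on $I_v$ for at most a fifth of all $v\in V$.
\item[(b)] Let $x_v\in I_v^*$ for $v\in V$, and let $\pi$ be the fraction of ordered pairs $(u,v)$ for which $x_u$ and $x_v$ differ on $I_{uv}$. Then some $X\in\mathcal X$ satisfies
\[
\mu\{v\notin E_j:x_v\ne X|_{I_v}\}\le10\pi .
\]
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $L$ be the space of functions in $P_1$ that vanish at $e$. Translation by $e$ identifies $L$ with $\C_0^*$, and $Z_v\subseteq L$ for $v\notin E_j$. By~\eqref{eq:hit},
\begin{equation}\label{eq:span}
\sum_{v\in U}Z_v=L\qquad\text{whenever }U\cap E_j=\emptyset\text{ and }\mu(U)>1/10 .
\end{equation}
Moreover $P_i=\F_2\oplus LP_{i-1}$. Since $f^2=f$ for every binary function, it follows that
\begin{equation}\label{eq:idem}
I_v=Z_vLP_1,\qquad I_{uv}=Z_uZ_vL\qquad(u,v\notin E_j).
\end{equation}

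(a) If $X$ vanishes on $I_v$ for more than a fifth of all $v$, then \eqref{eq:E} and \eqref{eq:span} show that it vanishes on $LP_2$. As $X(1)=0$, it is zero.

(b) We may assume $\pi<1/10$. Say that $u$ and $v$ conflict if $x_u$ and $x_v$ differ on $I_{uv}$. Let $U$ consist of the $v\notin E_j$ that conflict with at most a third of $V$. The nodes outside $E_j\cup U$ have measure at most $3\pi$, so $\mu(U)\ge3/5$.

Let $u,v\in U$. The nodes $l\notin E_j$ that conflict with neither have measure at least $1-2/3-1/10>1/10$. For each such $l$ we have $x_u=x_l=x_v$ on $Z_uZ_vZ_l\subseteq I_{ul}\cap I_{vl}$. By \eqref{eq:span} and \eqref{eq:idem}, these spaces span $I_{uv}$. Hence there are no conflicts within $U$.

By~\eqref{eq:span}, $L$ has a basis $f_1,f_2,\dots$ with $f_i\in Z_{v(i)}$ and $v(i)\in U$. These functions are affine coordinates on the coset. The monomials $f_S=\prod_{i\in S}f_i$ with $|S|\le3$ therefore form a basis of $P_3$. Define $X(1)=0$, and $X(f_S)=x_{v(i)}(f_S)$ for any $i\in S$. The choice of $i$ is immaterial, because $f_S\in I_{v(i)v(i')}$ for distinct $i,i'\in S$. Thus $X=x_{v(i)}$ on $f_iP_2$.

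Finally, let $u\in U$. By~\eqref{eq:idem}, $I_u=\sum_iZ_uf_iP_1$. The $i$-th summand lies in both $I_{u\,v(i)}$ and $f_iP_2$, so $x_u=x_{v(i)}=X$ on it. Therefore $x_u=X|_{I_u}$ for all $u\in U$.
\end{IEEEproof}

\subsection{A Layered System}

Lemma~\ref{lem:agree} gives no information on $E_j$. To control this set we connect the levels by expanders, with geometrically decreasing weights as in Spielman's codes~\cite{Sp}.

The system $\mathcal S_0$ has a node $(j,v)$ with symbol space $(I_v^j)^*$ for each $0\le j\le J$ and $v\in V$. It also has a root with symbol space $\mathcal X$. Level $j$ has two classes of edges.
\begin{itemize}
\item \emph{Horizontal edges.} For each ordered pair $(u,v)$, the symbols at $(j,u)$ and $(j,v)$ must agree on $I_{uv}$.
\item \emph{Vertical edges.} For $j<J$, each $v$, and each of its $D$ neighbors $u$, the symbol at $(j+1,u)$ must restrict on $I_v^j\subseteq I_u^{j+1}$ to the symbol at $(j,v)$. For $j=J$ and each $v$, the root symbol must restrict to the symbol at $(J,v)$.
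\end{itemize}
Repeat edges uniformly so that each class of level $j$ has $2^{J-j}D|V|^2$ edges. This number is polynomial, since $2^J\le n_0$. The nodes of level $j$ share a total weight $\Theta(2^{-j})$ equally, and the root has weight $\Theta(2^{-J})$. The codewords are exactly the families of restrictions of a single $X\in\mathcal X$.

\begin{proposition}\label{prop:layer}
The system $\mathcal S_0$ is sound, and its nonzero codewords have weight $\Omega(1)$. One can compute in polynomial time a word $\hat y$ such that $\|\hat y-\hat c\|=O((t/d_0)^\gamma)$ for a codeword $\hat c$ from which $c_0$ can be read off.
\end{proposition}

\begin{IEEEproof}
The bound on codeword weights is Lemma~\ref{lem:agree}(a) at level $0$.

For soundness, let $x$ violate fractions $\pi_j$ and $\eta_j$ of the horizontal and vertical edges of level $j$. Then
\[
\sigma:=\sum_{j=0}^J2^{-j}(\pi_j+\eta_j)=\Theta(\viol(x)).
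\]
Let $X_j$ be given by Lemma~\ref{lem:agree}(b) at level $j$. Let $X_{J+1}$ be the root symbol, and put $\pi_{J+1}=0$. After subtracting a codeword we may assume $X_0=0$. We show that $\|x\|=O(\sigma)$. Let $h\le J+1$ be maximal with $X_0=\dots=X_h=0$.

Suppose that $h\le J$, and choose a random vertical edge of level $h$, with lower end $(h,v)$. Each end is uniform in its level. Except with probability $2/10+\eta_h+10\pi_h+10\pi_{h+1}$, the edge is satisfied and its ends carry the restrictions of $X_h$ and $X_{h+1}$. In that event the nonzero functional $X_{h+1}$ vanishes on $I_v^h$, which has probability at most $1/5$. So $\eta_h+10\pi_h+10\pi_{h+1}\ge3/5$, and
\begin{equation}\label{eq:h}
2^{-h}=O(\sigma)\qquad\text{if }h\le J .
\end{equation}
In this case the levels above $h$ and the root have total weight $O(\sigma)$. If $h=J+1$, the root symbol is zero. In either case, at each level $j\le h$ the nonzero symbols outside $E_j$ have measure at most $10\pi_j$. Together they contribute $O(\sigma)$ to $\|x\|$.

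It remains to bound $\sum_j2^{-j}\beta_j$, where $\beta_j=\mu(B_j)$ and $B_j=\{v\in E_j:x_{j,v}\ne0\}$. We have $2^{-J}\beta_J=O(\sigma)$. This follows from~\eqref{eq:h} if $h\le J$, and from $\beta_J\le\eta_J$ if the root symbol is zero.

For $j<J$, the set $N(B_j)$ lies in $E_{j+1}$. It has measure at least $4\beta_j$, because $\beta_j\le1/10$. Each $u\in N(B_j)$ either belongs to $B_{j+1}$ or is the upper end of a violated vertical edge. Hence
\[
4\beta_j\le\beta_{j+1}+D\eta_j .
\]
Multiplying by $2^{-j}$ and summing gives
\[
2\sum_{j<J}2^{-j}\beta_j\le2\cdot2^{-J}\beta_J+D\sigma=O(\sigma).
\]
This proves soundness.

Write $\ev_z$ for evaluation at a point $z$. Let $\hat y$ be zero at the root and the restriction of $\ev_{y_0}$ at every other node. Let $\hat c$ be the codeword of $X=\ev_{y_0}-\ev_e\in\mathcal X$. Then $X(z_i)$ is the $i$-th coordinate of $c_0$. At $(j,v)$, the word $\hat y-\hat c$ is the restriction of $\ev_e$, which is zero unless $v\in E_j$. By~\eqref{eq:E},
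\[
\|\hat y-\hat c\|=O\Big(2^{-J}+\sum_{j\le J}2^{-j}D^{j-J}\Big)=O(2^{-J})=O\big((t/d_0)^\gamma\big).
\]
\end{IEEEproof}

\subsection{From Large Symbols to Bits}\label{sec:bin}

We now apply degree reduction~\cite{PY} and composition~\cite{ALMSS}, in the linear form developed by Goldreich and Sudan~\cite{GS}. The techniques are standard. We give proofs because we need bounded column weights, and because the weight of \emph{every} word must be preserved up to constants.

\begin{definition}\label{def:sim}
A system $\mathcal S'$ \emph{simulates} $\mathcal S$ if there is a linear map $\Phi$ from words of $\mathcal S$ to words of $\mathcal S'$ such that
\begin{itemize}
\item[(i)] $\|\Phi x\|=\Theta(\|x\|)$ and $\viol(\Phi x)=\Theta(\viol(x))$ for all $x$;
\item[(ii)] every word $x'$ of $\mathcal S'$ satisfies $\|x'-\Phi x\|=O(\viol(x'))$ for some $x$.
\end{itemize}
\end{definition}

Such a map is injective and is a bijection between the two sets of codewords. In (ii) we also have $\viol(x)=O(\viol(x'))$, by (i) and~\eqref{eq:lip}. Hence $\mathcal S'$ is sound if $\mathcal S$ is.

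\begin{lemma}\label{lem:deg}
Every system is simulated by a $(D_0+1)$-regular system with the same symbol spaces and $D_0+1$ times as many edges, in which every node has an edge whose condition is equality of symbols.
\end{lemma}

\begin{IEEEproof}
Replace each node by one copy for each edge end at it, and join the copies by equality edges forming a graph of type (E1). Let $\Phi$ repeat each symbol on its copies. Property (i) is immediate. Given $x'$, let $x_v$ be a most frequent symbol among the copies of $v$. Every other symbol occupies at most half of these copies. By (E1), the number of copies that differ from $x_v$ is at most twice the number of violated equality edges between copies of $v$. This gives (ii).
\end{IEEEproof}

A \emph{gadget} for a code $\mathcal B\subseteq\F_2^s$ is a sound system with $s$ one-bit nodes, called \emph{ports}, each of weight $\Omega(1/s)$, such that reading the ports is a bijection from its codewords onto $\mathcal B$.

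\begin{lemma}\label{lem:gadget}
Every code $\mathcal B\subseteq\F_2^s$, $s\ge2$, has
\begin{itemize}
\item[(a)] a gadget with $5s4^s$ edges, in which all symbols have one or three bits and each condition is one equation in at most three bits;
\item[(b)] a gadget with $s^{O(1)}$ edges and width $(\log 2s)^{O(1)}$.
\end{itemize}
The number of edges depends only on $s$, and the construction takes time polynomial in this number.
\end{lemma}

\begin{IEEEproof}
(a) We use the linearity test~\cite{BLR,BCHKS}: a binary function on an $\F_2$-space that is additive on all but a fraction $\eta$ of the pairs is within relative distance $\eta$ of a linear function.

Besides the ports, take a one-bit node for each $\lambda\in\mathcal B^*$. Let $\lambda_i$ be the $i$-th coordinate functional. For each triple $(\lambda,\lambda',i)$, take a test node with three bits $u,u',u''$. Five edges equate
\[
u,\quad u',\quad u+u',\quad u+u'',\quad u''
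\]
with the bits at $\lambda$, $\lambda'$, $\lambda+\lambda'$, $\lambda+\lambda_i$, and port $i$, respectively. Each $c\in\mathcal B$ gives a codeword with bit $\lambda(c)$ at $\lambda$.

If a fraction $\eta$ of the edges is violated, at most a fraction $5\eta$ of the tests have a violated edge. The table on $\mathcal B^*$ is then within $5\eta$ of $\lambda\mapsto\lambda(c)$ for some $c\in\mathcal B$. All but a fraction $25\eta$ of the tests have no violated edge and read four correct table entries. For these tests, the symbol and the port are correct. This proves soundness, and the case $\eta=0$ identifies the codewords. Finally, repeat each edge $4^s/|\mathcal B|^2$ times.

(b) By (a) we may assume that $s$ is large. Put
\[
h=\lceil\log_2s\rceil,\qquad \nu=\lceil\log s/\log h\rceil,\qquad \Delta=4\nu h,\qquad r=\nu h+3 .
\]
Let $F$ be the smallest field of characteristic two with $|F|\ge Cr\Delta$, for a large absolute constant $C$. Then $|F|^\nu=s^{O(1)}$. Fix $\Lambda\subseteq F$ of size $h$ and distinct points $p_1,\dots,p_s\in\Lambda^\nu$. Regard the words of $\mathcal B$ as indexed by $\Lambda^\nu$, with zeros outside these points. Let $M$ be a binary matrix with $M^2=M$ and image $\mathcal B$. Let $\widehat M(X,Y)$ be the polynomial on $F^\nu\times F^\nu$ of degree less than $h$ in each variable that agrees with $M$ on $\Lambda^\nu\times\Lambda^\nu$.

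Consider tuples $g=(g_{k,i})$, with $k\in\{1,2\}$ and $0\le i\le\nu$, of polynomials of total degree at most $\Delta$. In the manner of the sum-check protocol~\cite{LFKN}, impose the identities
\begin{equation}\label{eq:id}
\begin{aligned}
g_{k,0}(X,Y)&=\widehat M(X,Y)\,g_{1,\nu}(Y,0)^k,\\
g_{k,i}(X,Y)&=\sum_{\tau\in\Lambda}g_{k,i-1}(X,Y)\big|_{Y_i=\tau}\qquad(1\le i\le\nu),\\
g_{1,\nu}(X,Y)&=g_{2,\nu}(X,Y).
\end{aligned}
\end{equation}
They are $\F_2$-linear. For a solution put $c_p=g_{1,\nu}(p,0)$, $p\in\Lambda^\nu$. Then
\[
g_{k,\nu}(X,Y)=\sum_{p\in\Lambda^\nu}\widehat M(X,p)\,c_p^k .
\]
Hence $c=Mc$ and $c=M(c^2)=(Mc)^2=c^2$, with squares taken coordinatewise. So $c$ is binary, belongs to $\mathcal B$, and determines $g$. Conversely, the same formulas give a solution of degree at most $\Delta$ for each $c\in\mathcal B$.

The identities have degree at most $3\Delta$. A tuple that is not a solution therefore violates them at no fewer than half of the points $\xi\in F^{2\nu}$. Checking them at $\xi$ uses the values of $g$ at a list of $r-1$ points determined by $\xi$.

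Fix distinct $\tau_0,\dots,\tau_r\in F$. Besides the ports, the gadget has the following nodes.
\begin{itemize}
\item A \emph{point} node for each $\zeta\in F^{2\nu}$, holding an element of $F^{2\nu+2}$.
\item A \emph{line} node for each pair $(\zeta,\zeta')$, holding $2\nu+2$ univariate polynomials of degree at most $\Delta$. For each $\tau\in F$, an edge equates their value at $\tau$ with the symbol at $\zeta+\tau\zeta'$.
\item A \emph{curve} node for each $(\xi,i,\zeta)\in F^{2\nu}\times\{1,\dots,s\}\times F^{2\nu}$. Its curve $\Gamma$ has degree at most $r$. It sends $\tau_1,\dots,\tau_{r-1}$ to the list determined by $\xi$, sends $\tau_r$ to $(p_i,0)$, and sends $\tau_0$ to $\zeta$. The node holds $2\nu+2$ univariate polynomials of degree at most $r\Delta$ whose values at $\tau_1,\dots,\tau_{r-1}$ satisfy~\eqref{eq:id} at $\xi$. For each $\tau\notin\{\tau_1,\dots,\tau_r\}$, an edge equates their value at $\tau$ with the symbol at $\Gamma(\tau)$. One more edge equates the value of component $(1,\nu)$ at $\tau_r$ with port $i$.
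\end{itemize}
Repeat edges so that the line--point, curve--point, and curve--port classes have equal size. For each permitted $\tau$, the point $\Gamma(\tau)$ is uniform when $\zeta$ is. Thus, in each class, each end of a random edge is uniform among the nodes of its kind. The size and width are as claimed, and every solution of~\eqref{eq:id} gives a codeword by restriction.

For soundness we use the following consequence of a theorem of Friedl and Sudan~\cite[Theorem 13]{FS}, valid when $|F|/\Delta$ exceeds an absolute constant. If an $F$-valued point table and line polynomials of degree at most $\Delta$ disagree on a fraction $\eta\le1/20$ of the triples $(\zeta,\zeta',\tau)$, then the table is within relative distance $2\eta$ of a polynomial of total degree at most $\Delta$.

Let a word violate at most a fraction $\eta$ of each class of edges. We may assume that $\eta$ is below any fixed constant, since all weights are at most one. For $\lambda\in F^{2\nu+2}$, the inner product of $\lambda$ with the point table is within $2\eta$ of a polynomial $g_\lambda$. Distinct polynomials of degree at most $\Delta$ differ on more than a fraction $6\eta$ of the points. So $g_\lambda$ is linear in $\lambda$, say $g_\lambda=\lambda\cdot g$. Averaging over $\lambda$ shows that the table is within $4\eta$ of the tuple $g$.

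A line or curve symbol that differs from the restriction of $g$ differs from it at no fewer than half of the permitted $\tau$. Hence only a fraction $O(\eta)$ of these symbols differ. If $g$ were not a solution, its restriction would lie outside the symbol space of at least half of the curve nodes. So $g$ is a solution. The curve--port edges now show that all but a fraction $O(\eta)$ of the ports are correct. This proves soundness, and the case $\eta=0$ identifies the codewords.
\end{IEEEproof}

\begin{lemma}\label{lem:comp}
Every system of width at most $r$, $r\ge2$, is simulated by a system made of gadgets with $s=r^{O(1)}$ ports each, together with equality edges between ports. Either kind of gadget may be used. The new size is polynomial in the old size and the size of one gadget.
\end{lemma}

\begin{IEEEproof}
Apply Lemma~\ref{lem:deg}, and let $N$ be the resulting number of nodes. We may take $\F_2^{2r}$ as the common space of each edge condition. Fix an injective linear map $\mathrm{Enc}:\F_2^{2r}\to\F_2^{s_0}$ of relative distance at least $1/4$, with $s_0=r^{O(1)}$. A Reed--Solomon code concatenated with a Hadamard code will do.

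For a node $v$, concatenate the words $\mathrm{Enc}(\rho(x_v))$ over all edge ends at $v$. This maps its symbol space onto a code $\mathcal B_v$ of length $s=(D_0+1)s_0$. As $v$ has an equality edge, each nonzero symbol is mapped to a word of weight $\Omega(s)$. Replace $v$ by a gadget for $\mathcal B_v$. Replace each old edge by $s_0$ equality edges between corresponding ports, and repeat edges so that these form half of all edges.

Ports have weight $\Omega(1/s)$ within their gadgets. The new weight of every node is therefore $\Theta(1/N)$ times its weight within its gadget. Let $\Phi$ put into each gadget the codeword belonging to $x_v$. Then $\|\Phi x\|=\Theta(\|x\|)$ and $\viol(x)/8\le\viol(\Phi x)\le\viol(x)/2$. Replacing the part of $x'$ in each gadget by a nearest codeword of that gadget gives property (ii), because gadgets are sound.
\end{IEEEproof}

\subsection{Completion of the Reduction}

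\begin{IEEEproof}[Proof of Theorem~\ref{thm:red}]
The system $\mathcal S_0$ has size and width $n_0^{O(1)}$. Apply Lemma~\ref{lem:comp} twice with the gadgets of Lemma~\ref{lem:gadget}(b). The width becomes $(\log\log n_0)^{O(1)}$. Apply it once more with the gadgets of Lemma~\ref{lem:gadget}(a), which now have size $n_0^{o(1)}$. Finish with Lemma~\ref{lem:deg}. These four steps and their maps $\Phi$ are computable in polynomial time. They preserve the conclusions of Proposition~\ref{prop:layer} up to absolute constants.

The final system is regular, and its symbols have one or three bits. Let $H_1$ have one column for each bit and one row for each scalar equation of each edge. It has $n_1\ge n_0$ columns, row weights at most $3$, and column weights at most $D_0+1$. Also $|x|=\Theta(n_1\|x\|)$ and $|H_1x|=\Theta(n_1\viol(x))$. So $\ker H_1$ has distance $\Omega(n_1)$, and $H_1$ satisfies~\eqref{eq:ltc} with some absolute positive constant in place of $K$. The images $y_1,c_1$ of $\hat y,\hat c$ satisfy $|y_1-c_1|=O((t/d_0)^\gamma n_1)$. Linear algebra recovers $\hat c$, and hence $c_0$, from $c_1$.

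To raise the rate, fix $R<R'<1$ and use the codes of Dinur, Evra, Livne, Lubotzky, and Mozes~\cite[Theorem 1.1 and its construction]{DELLM}. They are constructible in polynomial time, have rate at least $R'$ and linear distance, and their consecutive lengths have bounded ratio. Their tester chooses uniformly among linear tests of bounded size, with each bit in four tests. It rejects with probability at least proportional to the relative distance from the code. They therefore have parity-check matrices $H_2$ of bounded weights that satisfy~\eqref{eq:ltc} with some positive constant.

Choose such a code of length $n_2=\Theta(n_1)$ with $R'n_2\ge R(n_1+n_2)$. The block-diagonal matrix with blocks $H_1,H_2$ defines a code of rate at least $R$ and linear distance. Both sides of~\eqref{eq:ltc} add over the blocks. Repeating each row a constant number of times thus gives a matrix $H$ that satisfies~\eqref{eq:ltc} with the prescribed $K$. Take $y=(y_1,0)$ and $c=(c_1,0)$. The constants $w,\delta,A$ depend only on $K$ and $R$.
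\end{IEEEproof}

\section{Efficient Decoding: Limits and Comparisons}\label{sec:comp}

\subsection{Limits on the Decoding Radius and the Error Exponent}

The randomized exponential time hypothesis states that, for some $\theta>0$, no bounded-error algorithm solves 3SAT on $m$ variables in time $O(2^{\theta m})$.

\begin{theorem}\label{thm:hard}
Fix $K\ge1$ and $R<1$, let $w,\delta$ be as in Theorem~\ref{thm:red}, and let $0<p<1/2$ be rational. Suppose that an efficient decoder has one of the following properties for all sufficiently long $H\in\mathcal F(w,K,R,\delta)$:
\begin{itemize}
\item[(a)] it corrects $\tau(n)$ errors;
\item[(b)] its frame error rate on $\mathrm{BSC}(p)$ is at most $2^{-\tau(n)}$.
\end{itemize}
If $\tau(n)=\epsilon n$ for some $\epsilon>0$, then $\mathrm{NP}=\mathrm{RP}$. If $\tau(n)=n^{1-o(1)}$, then the randomized exponential time hypothesis is false.
\end{theorem}

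We need hard inputs for Theorem~\ref{thm:red}. The NP-hardness of bounded distance decoding for general codes is due to Kudria and Luo~\cite{KL}. The next lemma gives a self-contained version with the quantitative dependence needed here. It uses linear functionals as relaxed solutions of quadratic equations, as in~\cite{AK,KS}.

\begin{lemma}\label{lem:base}
Given quadratic equations over $\F_2$ in $m$ variables and an integer $\ell\ge2$, put $M=256\sum_{i\le\ell}\binom mi$ and $n_0=2^\ell M$. A randomized algorithm, running in time polynomial in $n_0$ and the input size, either reports correctly that there is no solution or outputs a code $\C_0$ of length $n_0$, a word $y_0$, and positive integers $t$ and $d_0\le n_0$ with
\[
t/d_0\le64\,(2/3)^{\ell/2}.
\]
If there is exactly one solution $z^*$, then with probability at least $1/2$ the code has distance at least $d_0$, and $y_0$ is within distance $t$ of a codeword from which $z^*$ can be computed in the same time bound.
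\end{lemma}

\begin{IEEEproof}
Let $Q_i$ be the space of functions of degree at most $i$ on $\F_2^m$. Let $\mathcal Y$ consist of the $Y\in Q_\ell^*$ that vanish on $gQ_{\ell-2}$ for every equation $g=0$. Put $\mathcal Y_0=\{Y\in\mathcal Y:Y(1)=0\}$. Find $Y_1\in\mathcal Y$ with $Y_1(1)=1$. If none exists, there is no solution, since evaluation at a solution would qualify.

Assume that $z^*$ is the only solution. Let $a_1,\dots,a_\ell$ be independent uniform affine functions. We claim that every nonzero $Y\in\mathcal Y_0$ satisfies
\begin{equation}\label{eq:gap}
\Pr\{Y(a_1\cdots a_\ell)=1\}\ge G\,2^{-\ell},\qquad G=\tfrac18(3/2)^{\ell/2}.
\end{equation}
Call the $2^j$ products $f=\prod_{i\le j}(a_i+u_i)$, $u\in\F_2^j$, the cells of depth $j$. A cell is \emph{live} if $Y(f)=1$ and $f(z^*)=0$. Let $N_j$ be the expected number of live cells of depth $j$. Each cell is the sum of its two children, so every live cell has a live child, and $N_{j+1}\ge N_j$.

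Let $f$ be live, of depth $j\le\ell-2$. Define $Y'(g)=Y(fg)$ on $Q_2$. Since $Y'(1)=1$, there is a point $z$ with $Y'(a)=a(z)$ for all affine $a$. From $f\cdot(a_i+u_i)=f$ we get $f(z)=1$, so $z\ne z^*$. Some equation therefore has $g(z)=1$, whereas $Y'(g)=0$. Hence the bilinear form $Y'(aa')+a(z)a'(z)$ is nonzero. It equals one at $(a_{j+1},a_{j+2})$ with probability at least $1/4$. When it does, the three grandchildren of $f$ that vanish at $z$ are live. Thus $N_{j+2}\ge\frac32N_j$.

Now let $j\ge1$ be minimal such that $Y$ is nonzero on $Q_j$. Then $Y(a_1\cdots a_j)$ is a nonzero alternating multilinear form, unchanged when constants are added to its arguments. For a nonzero alternating $j$-form, the first arguments that make it identically zero form a subspace of codimension at least $j$. By induction, the form equals one with probability at least $\prod_{i=1}^j(1-2^{-i})>1/4$. In that event $2^j-1$ cells are live. Therefore
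\[
N_\ell\ge\tfrac18\,2^j(3/2)^{\lfloor(\ell-j)/2\rfloor}\ge G .
\]
All cells of depth $\ell$ have the same distribution, so \eqref{eq:gap} follows.

Draw $n_0$ independent products $f_1,\dots,f_{n_0}$ of this kind, and encode $Y$ as $(Y(f_i))_i$. Let $\C_0$ and $y_0$ be the encodings of $\mathcal Y_0$ and $Y_1$. Put $d_0=\lceil GM/2\rceil$ and $t=4M$. By~\eqref{eq:gap} and the Chernoff bound, a fixed nonzero $Y\in\mathcal Y_0$ has weight below $d_0$ with probability at most $\exp(-GM/8)\le\exp(-4\dim Q_\ell)$. By the union bound, with probability at least $3/4$ the encoding is injective on $\mathcal Y_0$ and has distance at least $d_0$.

The encoding of $\ev_{z^*}$ has expected weight $M$, so its weight is at most $t$ with probability at least $3/4$. The required codeword is the encoding of $Y_1-\ev_{z^*}$. It determines $\ev_{z^*}$, and hence $z^*$, by linear algebra.
\end{IEEEproof}

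\begin{IEEEproof}[Proof of Theorem~\ref{thm:hard}]
We first reduce (b) to (a). Given $y=c+e'$, add a uniform codeword $c'$ and independent $\mathrm{BSC}(p)$ noise, decode, and subtract $c'$. The decoder sees a uniform codeword. Each noise pattern is at most $p^{-|e'|}$ times as likely as on $\mathrm{BSC}(p)$. The failure probability is thus at most $p^{-|e'|}2^{-\tau(n)}$, up to a sampling error that can be made negligible. The new decoder corrects $\tau(n)/(2\log_2(1/p))$ errors for large $n$. So we may assume (a).

A 3SAT formula becomes a system of quadratic equations when one variable is added per clause. Let $m$ be the resulting number of variables. If the system is satisfiable, adding random affine equations leaves exactly one solution with probability $\Omega(1/m)$~\cite{VV}. Apply Lemma~\ref{lem:base} with large $\ell$, then Theorem~\ref{thm:red}, and then the decoder, stopping it at its time bound. Accept only if the recovered assignment satisfies the formula. For a satisfiable formula, with probability $\Omega(1/m)$ the decoder receives a matrix in $\mathcal F(w,K,R,\delta)$ and a word with at most
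\begin{equation}\label{eq:count}
O\big((2/3)^{\gamma\ell/2}\big)\,n
\end{equation}
errors. If this is at most $\tau(n)$, then $O(m)$ repetitions decide satisfiability with one-sided error.

For $\tau(n)=\epsilon n$, a large constant $\ell$ suffices. The algorithm then runs in polynomial time, so $\mathrm{NP}=\mathrm{RP}$.

For $\tau(n)=n^{1-o(1)}$, fix $0<\theta<1/2$ and take $\ell=\lfloor\theta m\rfloor$. Both $n$ and the running time are $2^{O(\mathrm H_2(\theta)m)}$, where $\mathrm H_2$ is the binary entropy function and the implied constant does not depend on $\theta$. The bound~\eqref{eq:count} is at most $n^{1-\Omega(\theta)}\le\tau(n)$ for large $m$. As $\theta$ is arbitrary, formulas with linearly many clauses can be decided in time $2^{\theta' m}$ for every $\theta'>0$. By the sparsification lemma~\cite{IPZ}, this contradicts the randomized exponential time hypothesis.
\end{IEEEproof}

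\subsection{A Polynomial-Time Decoder}

Removing trapping sets does guarantee a stretched-exponential error rate. The decoder below combines the flipping of small sets, analyzed by the percolation method of Fawzi, Grospellier, and Leverrier~\cite{FGL}, with the erasure step of Delfosse, Londe, and Beverland~\cite{DLB}. The statement on the decoding radius is due to~\cite{DLB}.

\begin{proposition}\label{prop:dec}
For all $w\ge2$ and $\delta>0$ there are $\alpha,p_0>0$ and a deterministic efficient decoder with the following property. For all sufficiently long $H\in\mathcal F(w,1,0,\delta)$, it corrects $n^\alpha$ errors and has frame error rate at most $2^{-n^\alpha}$ on $\mathrm{BSC}(p)$ for every $p\le p_0$.
\end{proposition}

\begin{IEEEproof}
Identify words with their supports, and call two positions adjacent if they share a check. Closed neighborhoods have at most $w^2$ elements. A walk around a spanning tree shows that at most $w^{4u}$ connected sets of size $u$ contain a given position. Recall that $|Hx|\ge|x|$ for $|x|\le\delta n/2$.

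\emph{First stage.} As long as some nonempty connected set $S$ with $|S|\le\log_2n$ lowers the syndrome weight by at least $|S|$ when flipped, flip it. This takes polynomial time.

Let $U$ be the union of the initial error set $E$ and all flipped sets. Different components of $U$ share no check. The flips within a component $Q$ therefore have total size at most $w|E\cap Q|$, and
\begin{equation}\label{eq:dense}
|Q|\le(w+1)\,|E\cap Q| .
\end{equation}
No error remains in a component with $|Q|\le\log_2n$. Otherwise a connected component $S\subseteq Q$ of the remaining error could be flipped, lowering the syndrome weight by $|HS|\ge|S|$. So the remaining error lies in the union $U'$ of the larger components.

At most $(4w^4)^u$ sets of size $u$ have all components larger than $\log_2n$. Indeed, there are at most $2^u$ choices for the component sizes, $n^{u/\log_2n}=2^u$ for one position in each component, and $w^{4u}$ for the rest. By~\eqref{eq:dense},
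\[
\Pr\{|U'|=u\}\le\big(8w^4p^{1/(w+1)}\big)^u\le4^{-u}
\]
for small $p$. Thus at most $n^{2\alpha}$ errors remain, except with probability $2^{-n^\alpha}$. By~\eqref{eq:dense}, the same bound always holds when $|E|\le n^\alpha$.

\emph{Second stage.} Let $x$ be the remaining error, with $|x|\le n^{2\alpha}$. Let $W$ be the set of positions in unsatisfied checks, and let $x_i$ be the part of $x$ at distance at least $i$ from $W$. For $i\ge1$, a check that is odd on $x_i$ is even on $x$, so it meets $x_{i-1}\setminus x_i$. Hence
\[
|x_i|\le|Hx_i|\le w\,(|x_{i-1}|-|x_i|).
\]
It follows that $|x_i|\le(1+1/w)^{-i}|x|$, so $x$ lies within distance $4w\alpha\ln n$ of $W$. This neighborhood has at most $w^2n^{2\alpha(1+4w\ln w)}$ positions, which is less than $\delta n$ for small $\alpha$ and large $n$. The corresponding columns of $H$ are independent, and Gaussian elimination finds $x$.
\end{IEEEproof}

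\subsection{Comparison and Scope}

For every code in $\mathcal F(w,K,R,\delta)$, maximum-likelihood decoding corrects fewer than $\delta n/2$ errors. Its frame error rate is therefore at most $(2\mathrm ep/\delta)^{\delta n/2}$, which is exponentially small at small $p$. For the class in Theorem~\ref{thm:hard}, efficient decoding attains $2^{-n^\alpha}$ at small $p$. It cannot attain $2^{-n^{1-o(1)}}$ under the randomized exponential time hypothesis. This gap persists although no reduced trapping set has $b<Ka$.

Theorem~\ref{thm:hard} covers every message-passing decoder with polynomial running time. It also covers any polynomial-time rule for adding redundant rows, including rows chosen after a decoding failure as proposed in~\cite{LHMH}.

The theorem has three restrictions. First, the matrix is part of the input, so the theorem does not apply to a fixed code with unlimited preprocessing. Second, it bounds worst-case running time, and does not apply to decoders that are fast only on average, such as those of~\cite{ULD}. Third, the ratio $K/w$ in the construction is a small constant. Some restriction on this ratio is necessary. If $K>w/2$, every small nonzero error contains a position most of whose checks are unsatisfied, and bit flipping corrects linearly many errors by the argument of~\cite{SS}. No claim is made about the girth or the stopping sets of the constructed matrices.

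\section{Conclusions}\label{sec:concl}

Bounded distance decoding of arbitrary binary linear codes reduces to decoding asymptotically good LDPC codes without reduced trapping sets with $b<Ka$. Unless $\mathrm{NP}=\mathrm{RP}$, local testability therefore does not yield a general polynomial-time decoder for any positive fraction of errors. Two questions remain open. One is whether the hardness persists for a fixed family of codes whose redundant rows may be chosen with unlimited computation. The other is the smallest ratio $K/w$ that guarantees efficient correction of linearly many errors.

\end{document}
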